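# Action Sets Between $\ell_q$ Balls and Cubes: the Threshold $q=3/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear bandit bounds of Kerdreux, Roux, d'Aspremont and Pokutta require the action set to satisfy $\ell_q(r)\subset\mathcal K\subset\ell_\infty(R)$ with $R/r$ independent of the dimension $n$. We ask for which $q$ a linear change of variables achieves this for every symmetric convex body. Auerbach's lemma achieves it for $q=1$. We prove that it can be achieved for every $q<3/2$ and for no $q>3/2$. Equivalently, for every $p>3$ and for no $p<3$, each finite-dimensional normed space has a normalized basis with a lower $\ell_p$ estimate whose constant depends only on $p$. For $3/2\le q\le2$, the worst ratio is $n^{2/3-1/q}$ up to logarithmic factors. Our theorem also gives, for each $m$, coordinates in which all $m$-dimensional coordinate sections are within $\mathcal O(m^{2/3})$ of the cube. The case $m=n$ is the recent Banach–Mazur bound of Friedland, Naor and Youssef. Finally, strong convexity makes the hypothesis automatic for $q=2$, while uniform convexity of any order $s>2$ does not.

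## 1 Introduction

In a linear bandit game, a player picks actions $a_1,\dots,a_T$ in a centrally symmetric convex body $\mathcal K\subset\mathbb R^n$. An adversary picks loss vectors $c_t$ in the polar $\mathcal K^\circ$, and only the scalars $\langle c_t;a_t\rangle$ are revealed. Kerdreux, Roux, d'Aspremont and Pokutta [KRdP21] study a mirror descent algorithm that explores along the coordinate axes. On smooth sets that are uniformly convex of order $q\ge 2$, their pseudo-regret bound is $\tilde{\mathcal O}\big((R/r)^pn^{1/q}T^{1/p}\big)$, where $1/p+1/q=1$ and
$$\ell_q(r)\subset\mathcal K\subset\ell_\infty(R).\tag{Sandwich}$$
Their technical lemmas need (Sandwich) only for $q=1$. Their theorems need it for $q\ge2$, and they point out that this is restrictive.

The game and the curvature of $\mathcal K$ are unchanged by an invertible linear map, but (Sandwich) is not. The player may therefore choose the coordinates that minimize $R/r$. We write $\rho_q(\mathcal K)$ for the best ratio and ask:

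> *For which $q$ is (Sandwich) only a choice of coordinates, in the sense that $\rho_q(\mathcal K)$ is bounded over all bodies in all dimensions?*

The question also has a formulation with no reference to bandits. Auerbach's lemma gives every finite-dimensional normed space a basis of unit vectors with $\|t\|_\infty\le\|\sum_it_iy_i\|$. We are asking whether $\|t\|_\infty$ can be replaced by a constant times $\|t\|_p$ for some finite $p$. It can, and the critical exponent is $p=3$.

**Related Work.** Three values of $q$ are classical.

- For $q=1$, Auerbach's lemma says that $\rho_1=1$. Auerbach bases entered the bandit literature as barycentric spanners [AK08].
- For $q=2$, the ratio is the constant in the full-dimensional Dvoretzky–Rogers factorization. Szarek [Sza90] showed that it can be as large as $n^{1/10}$, up to logarithms. A bounded constant is available if a fixed proportion of the dimensions is discarded [BS88, You14].
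- For $q=\infty$, the ratio is the Banach–Mazur distance to the cube. Friedland, Naor and Youssef [FNY26] recently improved the upper bound from $\mathcal O(n^{5/6})$ [Gia95] to $\mathcal O(n^{2/3})$. Lower bounds come from Gluskin's random polytopes [Glu81, Sza90, Tik19, Fri26a, Fri26b].

John's exploration [BCK12] and volumetric spanners [HK16] give bounded $\ell_2$ coefficients by using more than $n$ vectors. The $\ell_p$ spanners of [BMV23] also use more than $n$ vectors when $p$ is finite. For a basis, we know of no earlier dimension-free bound for any $q>1$.

Our upper bound starts from Auerbach's idea of maximizing a determinant. It ends with a Haar averaging step of the kind used by Ovsepian and Pełczyński [OP75]. The new ingredients are a penalty on the determinant that detects sparse patterns of coefficients, and an inequality on minors that controls this penalty one scale at a time.

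Our lower bound follows the scheme of Gluskin and Szarek, with a rounding in the spirit of Maurey's empirical method and of [BF81]. The closest work is [Fri26b]. There, Friedland sparsifies along variations for which the inverse basis matrix is affine, and bounds from below the distance to the cube of the polytope called $\mathcal K_\infty$ below. We claim no priority for the lower bound on that polytope. We give a short complete proof that also covers uniformly convex bodies.

**Contribution.** We prove three results.

1. Every symmetric convex body satisfies
$$\rho_q(\mathcal K)\le\begin{cases}C\,(3-2q)^{-2/3}&\text{if }q<3/2,\\ C\,(\ln en)^{2/3}&\text{if }q=3/2,\\ C_q\,n^{2/3-1/q}&\text{if }q>3/2.\end{cases}$$
This is our main result. It follows from Theorem 3.2, which controls any $m$ coefficients by a quantity independent of $n$ and contains the bound of [FNY26].

2. Every $\alpha$-strongly convex body satisfies $\rho_2(\mathcal K)\le C/\sqrt\alpha$ (Theorem 3.4). Hence (Sandwich) is redundant in the strongly convex theorem of [KRdP21].

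3. Both statements are sharp in the following sense (Theorem 3.5). The exponent $2/3-1/q$ is optimal for $3/2\le q\le2$, so the threshold is exactly $3/2$. For every $s>2$, the ratio $\rho_2$ can grow polynomially on bodies that are uniformly convex of order $s$.

We do not decide whether the logarithm at $q=3/2$ is necessary.

**Outline.** Section 2 restates the problem in terms of bases. Section 3.1 describes the construction, Section 3.2 proves the theorems, and Section 3.3 proves the lemmas on which they rest. Appendix A contains two Gaussian estimates.

**Notations.** A *body* is a centrally symmetric compact convex set with non-empty interior. Its gauge is $\|\cdot\|_{\mathcal K}$, and we abbreviate $\|\cdot\|_{\mathcal K^\circ}$ to $\|\cdot\|_\circ$. The $\ell_q$ ball of radius $r$ is $\ell_q(r)$, and $p,q$ are always conjugate. The columns of matrices $Y,A,G$ are $y_i,a_i,g_j$, and $\|\cdot\|_F$ is the Frobenius norm. For $t\in\mathbb R^n$, we write $\|t\|_{p,m}$ for the $\ell_p$ norm of its $m$ largest entries in absolute value. For $\epsilon\in\{-1,0,1\}^n$, $|\epsilon|$ is the size of its support. The letters $c,C$ denote positive universal constants that may change from line to line.

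## 2 Preliminaries

We first define the two linear invariants of $\mathcal K$ that we compare.

**Definition 2.1 (Sandwich Ratio).** For a body $\mathcal K\subset\mathbb R^n$ and $q\in[1,\infty]$,
$$\rho_q(\mathcal K)\triangleq\inf\big\{R/r~:~\ell_q(r)\subset M\mathcal K\subset\ell_\infty(R)\text{ for some invertible }M\big\}.$$

**Definition 2.2 (Uniform Convexity).** Let $\alpha>0$ and $s\ge2$. A body $\mathcal K$ is $(\alpha,s)$-uniformly convex if, for all $x,y\in\mathcal K$ and $\gamma\in[0,1]$,
$$\|\gamma x+(1-\gamma)y\|_{\mathcal K}\le1-\frac\alpha s\gamma(1-\gamma)\|x-y\|_{\mathcal K}^s.$$
It is $\alpha$-strongly convex if this holds with $s=2$.

This is equivalent to the definition in [KRdP21]. We use the letter $s$ because the order of convexity and the exponent in (Sandwich) now vary separately.

**Lemma 2.3 (Ratio and Bases).** We have
$$\rho_q(\mathcal K)=\inf_Y\ \max_{z\in\mathcal K^\circ}\|Y^{-1}z\|_p,$$
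where $Y$ ranges over the invertible matrices with columns in $\mathcal K^\circ$. Consequently, for $q\le q'$,
$$1\le\rho_q(\mathcal K)\le\rho_{q'}(\mathcal K)\le n^{1/q-1/q'}\rho_q(\mathcal K).\tag{1}$$

*Proof.* Scale so that $R=1$, and write $M=Y^\top$. The inclusion $Y^\top\mathcal K\subset\ell_\infty(1)$ says that every $y_i$ lies in $\mathcal K^\circ$. By polarity, $\ell_q(r)\subset Y^\top\mathcal K$ says that $Y^{-1}\mathcal K^\circ\subset\ell_p(1/r)$. The first inequality in (1) follows by taking $z=y_1$. The other two are the usual comparisons between $\ell_p$ norms. ∎

**Remark 2.4 (Moments of the Loss Estimator).** Let $z$ be the loss vector. Playing a multiple of the $i$-th row of $Y^{-1}$ reveals $t_i=(Y^{-1}z)_i$. If $i$ is uniform, then $\tilde z=nt_iy_i$ is unbiased. Up to the importance weight for exploring, this is the estimator of [KRdP21] in the basis $Y$. Since $\mathbb E\|\tilde z\|_\circ^p=n^{p-1}\sum_i|t_i|^p\|y_i\|_\circ^p$, normalizing the columns gives
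$$\inf_Y\max_{z\in\mathcal K^\circ}\mathbb E\|\tilde z\|_\circ^p=n^{p-1}\rho_q(\mathcal K)^p.$$
So our question asks which moments of this estimator can always be brought to their smallest possible order $n^{p-1}$.

## 3 Sandwich Ratios of Symmetric Convex Bodies

### 3.1 Penalized Volume Maximization

An Auerbach basis maximizes $|\det Y|$ over matrices with columns in $\mathcal K^\circ$. Varying one column then bounds one coefficient. To bound sums of coefficients, we allow a vector of $\mathcal K^\circ$ to be added, with signs, to several columns at once. The price is concave in the number of columns.

Fix a sequence $\delta_1\ge\delta_2\ge\dots>0$ and set
$$\varphi(k)\triangleq\delta_1+\dots+\delta_k,\qquad\varphi(0)\triangleq0,\qquad\Gamma\triangleq\sum_{k\ge1}\frac1{k^2\delta_k^3}.$$
A *representation* of an $n\times n$ matrix $Y$ is a finite sum
$$Y=X+\sum_jw_jz_j\epsilon_j^\top,\tag{Representation}$$
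where the columns of $X$ and the vectors $z_j$ lie in $\mathcal K^\circ$, $w_j>0$, and $\epsilon_j\in\{-1,0,1\}^n$. Terms with $\epsilon_j=0$ are discarded. The price of the representation is $\sum_jw_j\varphi(|\epsilon_j|)$, and $\operatorname{cost}(Y)$ is the infimum of all such prices. We maximize
$$\Psi(Y)\triangleq|\det Y|\,e^{-\operatorname{cost}(Y)}.\tag{Penalized Volume}$$

**Lemma 3.1 (Basic Properties).**

(a) The infimum defining $\operatorname{cost}(Y)$ is attained, and $\Psi$ attains a positive maximum.

(b) Replacing a column of $Y$ by a point of $\mathcal K^\circ$ does not increase $\operatorname{cost}(Y)$.

(c) If $Y$ maximizes $\Psi$, then $\sum_{i\in S}|(Y^{-1}z)_i|\le\varphi(|S|)$ for all $z\in\mathcal K^\circ$ and $S\subset[n]$.

*Proof.* (a) Every matrix has a representation in which the $\epsilon_j$ are coordinate vectors. By convexity of $\mathcal K^\circ$, terms with the same $\epsilon_j$ can be merged at the same price. Hence $3^n$ terms suffice, and the infimum is attained by compactness. The cost is finite and convex, so it is continuous. Since $\|y_i\|_\circ\le1+\operatorname{cost}(Y)/\delta_1$, the function $\Psi$ vanishes at infinity.

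(b) If the column has index $i$, put the new point in column $i$ of $X$ and set the $i$-th entry of every $\epsilon_j$ to zero.

(c) For $h>0$, adding $hz\epsilon^\top$ to $Y$ multiplies the determinant by $1+h\langle\epsilon;Y^{-1}z\rangle$. It increases the cost by at most $h\varphi(|\epsilon|)$. Letting $h\to0$ gives $\langle\epsilon;Y^{-1}z\rangle\le\varphi(|\epsilon|)$. Choose $\epsilon$ to carry the signs of $Y^{-1}z$ on $S$. ∎

Part (c) is the coefficient bound that we want. The difficulty is that the columns of a maximizer may lie far outside $\mathcal K^\circ$. Lemma 3.8 uses part (b) to show that, after reordering,
$$\|y_i\|_\circ\le1+16\,\Gamma\sqrt{n/i}.$$
Lemma 3.9 then spreads the few long columns over the others. The threshold $p=3$ appears because a sequence $\delta\in\ell_p$ can have $\Gamma<\infty$ as soon as $p>3$.

### 3.2 Main Results

For $p\in[1,\infty)$ and an integer $m\ge1$, define
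$$\Lambda_p(m)\triangleq\Big(\sum_{k=1}^mk^{-2p/(p+3)}\Big)^{1/3+1/p}.$$

**Theorem 3.2 (Bases with Small Coefficients).** Let $\mathcal K\subset\mathbb R^n$ be a body, $p\in[1,\infty)$ and $1\le m\le n$. There is an invertible matrix $Y$ with columns in $\mathcal K^\circ$ such that
$$\|Y^{-1}z\|_{p,m}\le C\Lambda_p(m)\qquad\text{for all }z\in\mathcal K^\circ.$$

*Proof.* Suppose first that $p\ge5/2$. Set
$$H=\sum_{k\le m}k^{-2p/(p+3)},\qquad\delta_k=H^{1/3}\min(k,m)^{-2/(p+3)}.$$
Since $-2+6/(p+3)=-2p/(p+3)$, the terms of $\Gamma$ with $k\le m$ add up to $1$. The remaining terms add up to at most
$$H^{-1}m^{6/(p+3)-1}=H^{-1}m\cdot m^{-2p/(p+3)}\le1.$$
Thus $\Gamma\le2$. Let $Y$ maximize $\Psi$. By Lemma 3.8, we may order its columns so that $\|y_i\|_\circ\le33\sqrt{n/i}$.

Let $z\in\mathcal K^\circ$, and let $t_1\ge\dots\ge t_n$ be the absolute values of the entries of $Y^{-1}z$. By Lemma 3.1(c), every partial sum of $t$ is at most the corresponding partial sum of $\delta$. Summation by parts against the non-increasing weights $t_k^{p-1}$, followed by Hölder's inequality, gives
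$$\sum_{k\le m}t_k^p\le\sum_{k\le m}t_k^{p-1}\delta_k\le\Big(\sum_{k\le m}t_k^p\Big)^{1/q}\Big(\sum_{k\le m}\delta_k^p\Big)^{1/p}.$$
Hence $\|Y^{-1}z\|_{p,m}\le H^{1/3+1/p}=\Lambda_p(m)$. Now apply Lemma 3.9 with $\theta=1/2$. As $1/q\ge3/5$, its parameter $\kappa$ is at least $1/20$, so it loses only a universal factor.

For $p<5/2$, take the basis constructed for the exponent $5/2$. We have $\Lambda_{5/2}(m)\le Cm^{1/15}$, so Hölder's inequality gives
$$\|Y^{-1}z\|_{p,m}\le Cm^{1/p-2/5+1/15}=Cm^{1/p-1/3}.$$
Finally, $\Lambda_p(m)\ge m^{1/p-1/3}$, because each term of the defining sum is at least the last one. ∎

**Corollary 3.3 (Ratio of an Arbitrary Body).** Let $\mathcal K\subset\mathbb R^n$ be a body.

(a) If $1\le q<3/2$, then $\rho_q(\mathcal K)\le C(3-2q)^{-2/3}$.

(b) We have $\rho_{3/2}(\mathcal K)\le C(\ln en)^{2/3}$.

(c) If $3/2<q\le\infty$, then $\rho_q(\mathcal K)\le C_qn^{2/3-1/q}$, where $C_q$ depends only on $q$.

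(d) For each $m\le n$, some invertible linear image of $\mathcal K$ lies in $\ell_\infty(1)$ and contains every point of $\ell_\infty(cm^{-2/3})$ that has at most $m$ non-zero entries.

*Proof.* Take $m=n$ in Theorem 3.2 and use Lemma 2.3. Comparison with an integral gives
$$\sum_{k\le n}k^{-2p/(p+3)}\le\begin{cases}\frac{2p}{p-3}=\frac{2q}{3-2q}&\text{if }p>3,\\ \ln en&\text{if }p=3,\\ \frac{p+3}{3-p}\,n^{(3-p)/(p+3)}&\text{if }p<3.\end{cases}$$
Since $1/3+1/p\le2/3$ for $p\ge3$, this proves (a)–(c) for $q>1$. The case $q=1$ follows from (1).

For (d), apply Theorem 3.2 with $p=1$. Then $Y^\top\mathcal K\subset\ell_\infty(1)$. If $x$ has at most $m$ non-zero entries, then
$$\|x\|_{Y^\top\mathcal K}=\max_{z\in\mathcal K^\circ}\langle x;Y^{-1}z\rangle\le Cm^{2/3}\|x\|_\infty.\qquad∎$$

The theorem of [FNY26], applied to an $m$-dimensional section, gives a basis adapted to that section. Part (d) gives one basis of $\mathbb R^n$ that achieves the same order on all of its $\binom nm$ coordinate sections.

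We next consider the effect of curvature.

**Theorem 3.4 (Ratio of a Strongly Convex Body).** If $\mathcal K$ is $\alpha$-strongly convex, then $\rho_2(\mathcal K)\le C/\sqrt\alpha$.

*Proof.* Choose coordinates in which $\ell_2(1)$ is the ellipsoid of minimal volume containing $\mathcal K^\circ$. By John's theorem [Joh48], there are $u_j\in\mathcal K^\circ$ and $\lambda_j>0$ with $\sum_j\lambda_ju_ju_j^\top=\mathrm{Id}$ and $\sum_j\lambda_j=n$. For independent standard normal variables $\xi_j$, the vector $g=\sum_j\sqrt{\lambda_j}\,\xi_ju_j$ is standard Gaussian. Lemma A.1 gives $\mathbb E\|g\|_\circ^2\le5n/\alpha$.

All moments of a norm of a Gaussian vector are equivalent [LT91, Corollary 3.2], so $\mathbb E\|g\|_\circ^4\le Cn^2/\alpha^2$. The direction of $g$ is independent of its length, and $\mathbb E\|g\|_2^4\ge n^2$. A uniform unit vector $u$ therefore satisfies $\mathbb E\|u\|_\circ^4\le C/\alpha^2$.

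Averaging over the orthogonal group gives an orthogonal matrix $Y$ with $\sum_i\|y_i\|_\circ^4\le Cn/\alpha^2$. After reordering, $\|y_i\|_\circ\le C\alpha^{-1/2}(n/i)^{1/4}$. Moreover, $\|Y^{-1}z\|_2=\|z\|_2\le1$ on $\mathcal K^\circ$. We conclude by Lemma 3.9 with $p=2$, $\theta=1/4$ and $m=n$, followed by Lemma 2.3. ∎

For the lower bound, let $G$ be an $n\times2n$ matrix with independent $\mathcal N(0,1/n)$ entries. For $s\in[2,\infty]$, set
$$\mathcal K_s\triangleq\{x\in\mathbb R^n~:~\|G^\top x\|_s\le1\}.$$
This body is linearly equivalent to a section of an $\ell_s$ ball. For finite $s$ it is smooth, and it is $(2^{1-s},s)$-uniformly convex by Clarkson's inequality.

**Theorem 3.5 (Lower Bound).** Let $n\ge2$ and $s\in[2,\infty]$. With probability at least $1-2e^{-cn}$,
$$\rho_q(\mathcal K_s)\ge\frac{c}{\sqrt{\ln n}}\;n^{\frac23-\frac1q-\frac1{3s}}\qquad\text{for all }q\in[1,2].$$

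*Proof.* By (1), it suffices to treat $q=2$. Set
$$L=(2n)^{1/s},\qquad D=c_0\,(n/L^2)^{1/6}/\sqrt{\ln n},$$
where $c_0$ is a small universal constant. We show that $\rho_2(\mathcal K_s)\ge D$. By (1) we may assume $D>1$, which forces $n$ to be large. The smallest singular value of $G$ is at least $1/4$ with probability at least $1-e^{-cn}$ [DS01, Theorem II.13].

*Reduction to a finite family.* Suppose that this singular value bound holds and that $\rho_2(\mathcal K_s)<D$. We have $\mathcal K_s^\circ=G\,\ell_{s'}(1)$, where $s'\le2$ is conjugate to $s$. Lemma 2.3 thus provides a $2n\times n$ matrix $A$ with $GA$ invertible and
$$\|a_i\|_2\le1,\qquad\|a_i\|_1\le L,\qquad\|(GA)^{-1}g_j\|_2\le D\qquad\text{for all }i,j.$$
Let $A'$ be given by Lemma 3.10. Round its entries toward zero to multiples of $n^{-3}$, and call the result $A''$. Then $GA''=GA'(\mathrm{Id}+E)$, where $E=(GA')^{-1}G(A''-A')$ satisfies
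$$\|E\|_F\le\sqrt{6n}\,D\cdot\sqrt2\,n^{-2}\le1/2.$$
It follows that $GA''$ is invertible and
$$\|(GA'')^{-1}\|_F^2\le16\,\|(GA'')^{-1}G\|_F^2\le400\,nD^2.\tag{2}$$
The matrix $A''$ belongs to a deterministic family $\mathcal A$. This family consists of the matrices of rank $n$ with entries in $n^{-3}\mathbb Z\cap[-1,1]$, squared Frobenius norm at most $2n$, and at most $S=38nL^2D^2\ln^2(en)$ non-zero entries. Choosing a position and a value for each non-zero entry shows that
$$|\mathcal A|\le(6n^5)^S\le\exp\big(C_1nL^2D^2\ln^3n\big).$$

*Probability for one matrix.* Fix $A''\in\mathcal A$, with singular values $\sigma_1\le\dots\le\sigma_n$. Let $k=\lceil n/2\rceil$, so that $\sigma_k^2\le4$. By the singular value decomposition and rotation invariance, $\|(GA'')^{-1}\|_F^2$ has the law of $n\sum_i\sigma_i^{-2}\|b_i\|_2^2$. Here the $b_i$ are the rows of the inverse of a standard Gaussian $n\times n$ matrix $\Xi_n$.

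The vectors $b_1,\dots,b_k$ lie in the orthogonal complement of the last $n-k$ columns of $\Xi_n$. In that subspace, they form the dual basis of the projections of the first $k$ columns. Hence $\sum_{i\le k}\|b_i\|_2^2$ has the law of $\|\Xi_k^{-1}\|_F^2$. By Lemma A.2, the probability of (2) is at most
$$\mathbb P\big(\|\Xi_k^{-1}\|_F^2\le1600D^2\big)\le\exp(-c_1n^2/D^4).$$

*Union bound.* The ratio of $C_1nL^2D^2\ln^3n$ to $c_1n^2/D^4$ equals $C_1c_0^6/c_1$. This is at most $1/2$ when $c_0$ is small. The probability that some $A''\in\mathcal A$ satisfies (2) is then at most $\exp(-c_1n^2/(2D^4))\le e^{-cn}$. ∎

With $s=\infty$, Theorem 3.5 matches Corollary 3.3 up to logarithms for $3/2\le q\le2$. Together with the monotonicity in (1), this answers our question:
$$\sup_{n,\,\mathcal K}\rho_q(\mathcal K)<\infty\quad\text{if }q<3/2,\qquad\qquad\sup_{n,\,\mathcal K}\rho_q(\mathcal K)=\infty\quad\text{if }q>3/2.$$

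**Remark 3.6 (The Hypothesis of [KRdP21]).** By Theorem 3.4, the strongly convex theorem of [KRdP21] applies to every smooth $\alpha$-strongly convex body, in suitable coordinates and with $(R/r)^2\le C/\alpha$. No such statement holds for an order $s>2$. Indeed, $\rho_s(\mathcal K_s)\ge\rho_2(\mathcal K_s)\ge cn^{1/6-1/(3s)}/\sqrt{\ln n}$, so even the weaker inclusion of a Euclidean ball fails in all coordinates.

### 3.3 Technical Lemmas

Lemmas 3.7 and 3.8 bound the columns of a maximizer of $\Psi$. Lemma 3.9 is the averaging step, and Lemma 3.10 is the sparsification used in the lower bound.

**Lemma 3.7 (Sum of Minors).** Let $V$ be a matrix with rows indexed by $J$ and columns indexed by $I$. Assume that the non-zero entries of row $j$ have absolute value $w_j>0$. Set $W=\sum_jw_j$ and $v=\sum_{j,i}|V_{ji}|$. Then
$$\sum_{J',I'}|\det V_{J',I'}|\le\exp\Big(\frac32\big(W|I|v\big)^{1/3}\Big).$$
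The sum runs over $J'\subset J$ and $I'\subset I$ of equal size, and the empty minor equals $1$.

*Proof.* We may assume $v>0$. For $a,b>0$, let $\tilde V_{ji}=V_{ji}/\sqrt{abw_j}$. Then $\|\tilde V\|_F^2=v/(ab)$ and
$$|\det V_{J',I'}|=\Big(b^{|I'|}\prod_{j\in J'}aw_j\Big)^{1/2}|\det\tilde V_{J',I'}|.$$
By the Cauchy–Binet formula, the squares of all minors of $\tilde V$ add up to $\det(\mathrm{Id}+\tilde V^\top\tilde V)\le\exp\|\tilde V\|_F^2$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_{J',I'}|\det V_{J',I'}|\Big)^2\le(1+b)^{|I|}\prod_j(1+aw_j)\cdot e^{v/(ab)}\le\exp\Big(b|I|+aW+\frac v{ab}\Big).$$
Choose $a$ and $b$ so that each of the three terms equals $(W|I|v)^{1/3}$. ∎

**Lemma 3.8 (Columns of a Maximizer).** Let $Y$ maximize $\Psi$. For every $I\subset[n]$,
$$\sum_{i\in I}\|y_i\|_\circ\le|I|+16\,\Gamma\sqrt{n|I|}.$$
In particular, if the columns are sorted by decreasing norm, then $\|y_i\|_\circ\le1+16\Gamma\sqrt{n/i}$.

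*Proof.* Fix a representation of $Y$ with minimal price. For $d\in\{1,2,4,\dots\}$, set
$$J_d=\{j:d/2<|\epsilon_j|\le d\},\qquad W_d=\sum_{j\in J_d}w_j,\qquad v_d(I)=\sum_{j\in J_d}\sum_{i\in I}w_j|\epsilon_j(i)|.$$

*Removing one scale from the columns in $I$.* Let $Y_0$ be obtained by setting $\epsilon_j(i)$ to zero for all $j\in J_d$ and $i\in I$. The increments of $\varphi$ on $\{0,\dots,d\}$ are at least $\delta_d$, so
$$\operatorname{cost}(Y_0)\le\operatorname{cost}(Y)-\delta_dv_d(I).$$
Let $V_{ji}=w_j\epsilon_j(i)$ for $j\in J_d$ and $i\in I$. Column $i$ of $Y-Y_0$ equals $\sum_jV_{ji}z_j$ if $i\in I$, and is zero otherwise. The determinant is multilinear and alternating, so
$$\det Y=\sum_{J',I'}\det V_{J',I'}\cdot\det Y_0^{J',I'}.\tag{3}$$
Here $Y_0^{J',I'}$ is $Y_0$ with the columns in $I'$ replaced, in order, by the vectors $(z_j)_{j\in J'}$.

By Lemma 3.1(b), each of these matrices has cost at most $\operatorname{cost}(Y_0)$. The maximality of $\Psi(Y)$ then implies
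$$|\det Y_0^{J',I'}|\le|\det Y|\,e^{-\delta_dv_d(I)}.$$
Insert this in (3) and divide by $|\det Y|$. Lemma 3.7 gives $\delta_dv_d(I)\le\frac32\big(W_d|I|v_d(I)\big)^{1/3}$, and hence
$$v_d(I)^2\le4W_d|I|/\delta_d^3.\tag{4}$$

*Summing over scales.* We have $v_d([n])\ge dW_d/2$. So (4) with $I=[n]$ gives $W_d\le16n/(d^2\delta_d^3)$. Substituting this back in (4), we get
$$v_d(I)\le\frac{8\sqrt{n|I|}}{d\,\delta_d^3}.$$
Since $\sum_{d\le k<2d}k^{-2}\delta_k^{-3}\ge1/(2d\delta_d^3)$, the sum of $1/(d\delta_d^3)$ over powers of two is at most $2\Gamma$. The triangle inequality in (Representation) now yields
$$\sum_{i\in I}\|y_i\|_\circ\le|I|+\sum_dv_d(I)\le|I|+16\,\Gamma\sqrt{n|I|}.$$
For the last claim, let $I$ index the $i$ longest columns. ∎

**Lemma 3.9 (Haar Averaging).** Let $1<p<\infty$, $0\le\theta<1/q$ and $\kappa=(1/q-\theta)/2$. Let $Y$ be invertible with $\|y_i\|_\circ\le a(n/i)^\theta$ for all $i$. There is an invertible $Y'$ with columns in $\mathcal K^\circ$ such that, for all $z$ and $m$,
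$$\|Y'^{-1}z\|_{p,m}\le192\,a\,\kappa^{-2}\,\|Y^{-1}z\|_{p,m}.$$

*Proof.* Starting from $[n]$ at depth $0$, split every set $E$ with $|E|\ge2$ into two parts $E^+,E^-$ whose sizes differ by at most one. Exactly $n-1$ sets are split. List them as $E_2,\dots,E_n$ by non-decreasing depth, and add $E_1=[n]$ with depth $0$.

Write $k(i)$ for the depth of $E_i$, and set $n_k=n/2^k$. A set of depth $k$ has size $\lfloor n_k\rfloor$ or $\lceil n_k\rceil$. If such a set is split, then $n_k>1$, and all $2^k-1$ sets of smaller depth are split too. Therefore, for $k=k(i)$,
$$n_k\ge1,\qquad n_k/2\le|E_i|\le2n_k,\qquad n/i\le n_k.$$

Let $f_1=\mathbf 1$ and $f_1^*=\mathbf 1/n$. For $i\ge2$, let
$$f_i=\frac{|E_i^-|\mathbf 1_{E_i^+}-|E_i^+|\mathbf 1_{E_i^-}}{|E_i|},\qquad f_i^*=\frac{\mathbf 1_{E_i^+}}{|E_i^+|}-\frac{\mathbf 1_{E_i^-}}{|E_i^-|}.$$
For $i\ge2$, both vectors have sum zero and are constant on each part of $E_i$. It follows that the two families are biorthogonal. Moreover, $f_i$ and $f_i^*$ are supported on $E_i$, with $\|f_i\|_\infty\le1$ and $\|f_i^*\|_\infty\le3/|E_i|\le6/n_{k(i)}$.

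Let $Q$ be the matrix with rows $n_{k(i)}^{1-\theta-\kappa}f_i^*$. Its inverse has columns $n_{k(i)}^{\theta+\kappa-1}f_i$. We will use the estimate
$$\sum_{k:\,n_k\ge1}n_k^{-\kappa}\le(1-2^{-\kappa})^{-1}\le2/\kappa.$$

Each index $l$ belongs to at most two sets $E_i$ of a given depth. Thus column $l$ of $YQ$ has norm at most
$$\sum_i|Q_{il}|\,\|y_i\|_\circ\le12a\sum_kn_k^{-\kappa}\le24a/\kappa.$$

Next, consider a family of disjoint sets $E_i$ of depth $k$. A set of $m$ coordinates meets at most $m$ of them. The sum over this family therefore satisfies $\|\sum_it_if_i\|_{p,m}\le(2n_k)^{1/p}\|t\|_{p,m}$. Each depth consists of at most two such families, and $\theta+\kappa-1+1/p=-\kappa$. Hence
$$\|Q^{-1}t\|_{p,m}\le4\sum_kn_k^{-\kappa}\,\|t\|_{p,m}\le\frac8\kappa\|t\|_{p,m}.$$
The matrix $Y'=\frac\kappa{24a}YQ$ has the required properties. ∎

**Lemma 3.10 (Sparsifying a Basis).** Let $G$ be any $n\times2n$ matrix, $A$ a $2n\times n$ matrix, and $L,D\ge1$. Assume that $GA$ is invertible and that, for all $i$ and $j$,
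$$\|a_i\|_2\le1,\qquad\|a_i\|_1\le L,\qquad\|(GA)^{-1}g_j\|_2\le D.$$
Then there is a matrix $A'$ with entries in $[-1,1]$, of which at most $38nL^2D^2\ln^2(en)$ are non-zero, such that $GA'$ is invertible and
$$\|A'\|_F^2\le2n,\qquad\|(GA')^{-1}G\|_F^2\le6nD^2.$$

*Proof.* Fix the weights $\omega_j=1+L^{-1}\sum_i|A_{ji}|$, whose sum is at most $3n$. We modify the columns of $A$ one at a time. At each stage, let $B$ be the inverse of $G$ times the current matrix, and let $b_i$ be its rows. We track
$$\Phi=\sum_j\omega_j\|Bg_j\|_2^2.$$
Initially $\Phi\le\Phi_0\triangleq3nD^2$. We will maintain $\Phi\le2\Phi_0$, which gives the last claim.

*Rounding one column.* Let $a=a_i$ be an untreated column, and let $\tau>0$. Call a coordinate *small* if its absolute value lies in $(0,\tau)$. As long as three coordinates are small, choose a non-zero vector $u$ supported on them with
$$\sum_j\operatorname{sign}(a(j))\,u(j)=0,\qquad\langle b_i;Gu\rangle=0.$$
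Move along $u$ or $-u$ until one of the three absolute values reaches $0$ or $\tau$. Choose the direction at random so that the step has mean zero. Each step reduces the number of small coordinates.

The final vector $\hat a$ has the same $\ell_1$ norm as $a$ and at most two small coordinates. It thus has at most $L/\tau+2$ non-zero entries. Only coordinates that were initially small have moved, and none of them has changed sign or exceeded $\tau$ in absolute value. Therefore
$$\|\hat a\|_2^2\le1+\tau L,\qquad\operatorname{Var}\hat a(j)\le\tau|a(j)|.$$
Let $\zeta=G(\hat a-a)$. The steps are martingale differences, each supported on three coordinates. Hence $\mathbb E\zeta=0$ and
$$\mathbb E\|B\zeta\|_2^2\le3\sum_j\operatorname{Var}\hat a(j)\,\|Bg_j\|_2^2\le3\tau L\mu_i,\qquad\mu_i\triangleq\frac1L\sum_j|A_{ji}|\,\|Bg_j\|_2^2.$$

Since $\langle b_i;\zeta\rangle=0$, the Sherman–Morrison formula shows that the new inverse is exactly $B-(B\zeta)b_i^\top$. The expected increase of $\Phi$ is therefore $\nu_i\,\mathbb E\|B\zeta\|_2^2$, where $\nu_i\triangleq\sum_j\omega_j\langle b_i;g_j\rangle^2$. We fix an outcome for which the increase is at most $3\tau L\mu_i\nu_i$.

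*Choosing the order.* Suppose that $k$ columns are untreated. We have $\sum_i\mu_i\le\Phi$ and $\sum_i\nu_i\le\Phi$. So some untreated column satisfies $\mu_i+\nu_i\le4\Phi_0/k$, and then $\mu_i\nu_i\le4\Phi_0^2/k^2$. We treat this column with
$$\tau=\frac k{12L\Phi_0\ln(en)}\le\frac1L.$$
The increase of $\Phi$ is at most $\Phi_0/(k\ln(en))$, and these increases add up to at most $\Phi_0$. Each new column has entries in $[-1,1]$ and squared Euclidean norm at most $2$. The total number of non-zero entries is at most $2n+12L^2\Phi_0\ln^2(en)\le38nL^2D^2\ln^2(en)$. ∎

## 4 Conclusion

The hypothesis (Sandwich) is a choice of coordinates for $q<3/2$ and a restriction on the action set for $q>3/2$. By Remark 2.4, every action set has an exploration basis whose loss estimator has a $p$-th moment of the minimal order $n^{p-1}$ when $p>3$. This fails in general when $p<3$. Strong convexity extends the positive statement to the second moment.

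Three questions remain open.

1. At $q=3/2$, we only know that the worst ratio lies between a constant and $C(\ln en)^{2/3}$.
2. For bodies that are uniformly convex of order $s$, our results place the threshold between $3/2$ and $3s/(2s-1)$. The upper value is correct for $s=2$ and in the unrestricted case $s=\infty$. We do not know whether it is correct in between.
3. Our construction uses a global maximizer of $\Psi$, and we have not given an efficient way to compute a comparable basis.

## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

[BCK12] S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.

[BMV23] A. Bhaskara, S. Mahabadi and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

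[BS88] J. Bourgain and S. Szarek. The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization. *Israel J. Math.* 62, 1988.

[DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[FNY26] O. Friedland, A. Naor and P. Youssef. On the Banach–Mazur radius of $\ell_\infty^n$. arXiv:2608.21112, 2026.

[Fri26a] O. Friedland. A 5/8 lower bound on the Banach–Mazur distance to the cross-polytope. arXiv:2608.17743, 2026.

[Fri26b] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

[Gia95] A. Giannopoulos. A note on the Banach–Mazur distance to the cube. *Geometric Aspects of Functional Analysis*, 1995.

[Glu81] E. Gluskin. The diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.* 15, 1981.

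[HK16] E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR* 17, 2016.

[Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

[KRdP21] T. Kerdreux, C. Roux, A. d'Aspremont and S. Pokutta. Linear bandits on uniformly convex sets. *JMLR* 22(284), 2021. arXiv:2103.05907.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[OP75] R. Ovsepian and A. Pełczyński. On the existence of a fundamental total and bounded biorthogonal sequence in every separable Banach space, and related constructions of uniformly bounded orthonormal systems in $L^2$. *Studia Math.* 54, 1975.

[Sza90] S. Szarek. Spaces with large distance to $\ell_\infty^n$ and random matrices. *Amer. J. Math.* 112, 1990.

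[Sza91] S. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.

[Tik19] K. Tikhomirov. On the Banach–Mazur distance to cross-polytope. *Adv. Math.* 345, 2019.

[You14] P. Youssef. Restricted invertibility and the Banach–Mazur distance to the cube. *Mathematika* 60, 2014.

## Appendix A. Two Gaussian Estimates

Both estimates are known, and we prove them in the form used above. The first is the classical fact that the dual of a strongly convex norm has type 2.

**Lemma A.1 (Gaussian Sums in the Polar Norm).** Let $\mathcal K$ be $\alpha$-strongly convex, and let the $\xi_j$ be independent standard normal variables. For all vectors $v_j$,
$$\mathbb E\Big\|\sum_j\xi_jv_j\Big\|_\circ^2\le\frac5\alpha\sum_j\|v_j\|_\circ^2.$$

*Proof.* For $x,y\in\mathcal K$ and $h=\|(x-y)/2\|_{\mathcal K}$, Definition 2.2 gives $\|(x+y)/2\|_{\mathcal K}\le1-\alpha h^2/2$. In particular $\alpha\le2$. Given $u\ne0$ and $v$, choose $x,y\in\mathcal K$ that attain $\|u+v\|_\circ$ and $\|u-v\|_\circ$. Then
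$$\frac{\|u+v\|_\circ+\|u-v\|_\circ}2=\Big\langle u;\frac{x+y}2\Big\rangle+\Big\langle v;\frac{x-y}2\Big\rangle\le\Big(1-\frac{\alpha h^2}2\Big)\|u\|_\circ+h\|v\|_\circ.$$
Write the left side as $\|u\|_\circ+e$. Maximizing over $h$ gives $e\le\|v\|_\circ^2/(2\alpha\|u\|_\circ)$, and the triangle inequality gives $0\le e\le\|v\|_\circ$. The two norms on the left differ by at most $2\|v\|_\circ$. Therefore
$$\frac{\|u+v\|_\circ^2+\|u-v\|_\circ^2}2\le(\|u\|_\circ+e)^2+\|v\|_\circ^2\le\|u\|_\circ^2+\frac5\alpha\|v\|_\circ^2.$$
The resulting inequality also holds for $u=0$. Since the $\xi_j$ are symmetric, the lemma follows by adding one term at a time. ∎

Up to constants, the second estimate follows from Szarek's bounds on small singular values [Sza91].

**Lemma A.2 (Inverse of a Gaussian Matrix).** Let $\Xi_k$ be a $k\times k$ matrix with independent standard normal entries. For $x\ge1$,
$$\mathbb P\big(\|\Xi_k^{-1}\|_F^2\le x\big)\le\exp\Big(-\frac{k^2}{24x^2}\Big).$$

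*Proof.* By [Mui82, §3.2], the eigenvalues of $\Xi_k^\top\Xi_k$ have a density $f$ on $(0,\infty)^k$ proportional to
$$\prod_i\lambda_i^{-1/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$
The event in question is $\mathcal E=\{\sum_i1/\lambda_i\le x\}$. For $\tau>0$, the map $\psi(\lambda)=\lambda^2/(\lambda+\tau)$ is an increasing bijection of $(0,\infty)$ with $\psi(\lambda)\le\lambda$. It satisfies
$$\frac{\psi(a)-\psi(b)}{a-b}=\Big(1+\frac{\tau^2}{ab+\tau(a+b)}\Big)^{-1}\ge e^{-\tau^2/(ab)},\qquad\lambda-\psi(\lambda)\ge\tau-\frac{\tau^2}\lambda.$$
For $a=b$, the first quotient is read as $\psi'(a)$. On $\mathcal E$, these inequalities give
$$f\big(\psi(\lambda_1),\dots,\psi(\lambda_k)\big)\prod_i\psi'(\lambda_i)\ge f(\lambda)\exp\Big(\frac{\tau k}2-\frac{\tau^2x}2-\tau^2x^2\Big).$$
By a change of variables, the left side has integral at most $1$ over $\mathcal E$. Since $x\ge1$, we obtain $\mathbb P(\mathcal E)\le\exp(-\tau k/2+3\tau^2x^2/2)$. Take $\tau=k/(6x^2)$. ∎
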